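# Sharp Sample Thresholds for Varying Index Coefficient Models with Many Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to estimate the $m$ indices of a varying index coefficient model efficiently, when $x\in\mathbb R^d$ is Gaussian and $m$ grows polynomially with $d$. For dense and for sparse indices, the threshold is an explicit function of the Hermite coefficients of the powers of the link and of the moments of the multiplying covariate $z$. A polynomial-time estimator attains it up to logarithmic factors without knowing the links. Polynomially below it, every estimator of degree at most $d^c$ in the responses fails, even without noise. In this sense, efficient estimation at the statistically optimal sample size is possible for sparse indices exactly when the first-order Stein coefficient is nonzero, and for dense indices exactly when the first- or second-order coefficient is nonzero. For all other links there is a polynomial gap, whose exponent can be fractional and which shrinks as the tails of $z$ become heavier.

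## 1. Introduction

The varying index coefficient model of Ma and Song (2015) is
$$
y=\sum_{j=1}^m z_j\,f_j(\langle x,\beta_j\rangle)+\epsilon. \tag{1}
$$
We observe $n$ independent copies of $(y,x,z)\in\mathbb R\times\mathbb R^d\times\mathbb R^m$. The links $f_j$ are unknown, and the goal is to estimate the unit vectors $\beta_j$ up to sign. There are $md$ parameters, or about $ms$ if each index is $s$-sparse.

Na, Yang, Wang and Kolar (2019) asked whether the indices can be estimated accurately and efficiently at once. Using Stein's identity, they showed that they can if $\mu_j=\mathbb E f_j'(\langle x,\beta_j\rangle)\ne0$. They left the case $\mu_j=0$ open and suggested second-order estimators for it.

For a single index, conditions of this kind can usually be avoided by transforming the response. For instance, every polynomial link can be learned from nearly $d$ observations (Chen and Meka, 2020). In (1), however, a transformation acts on the whole sum. This leads to our question.

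*For which links can many indices be estimated efficiently from about as many observations as there are parameters, and how many observations do the other links require?*

**Main Contributions.** First, we construct an estimator from a Stein identity that acts on $x$ and $z$ simultaneously. It allows different unknown links and arbitrary angles between the indices (Theorem 3). Second, we prove a matching lower bound for every nonconstant link of polynomial growth (Theorem 5). The bound covers estimators that have low degree in the responses and depend arbitrarily on the covariates. It needs no noise, because we prove that the unknown components mask one another almost as well as Gaussian noise of variance $m$ would. Third, we deduce an exact criterion for a gap between statistical and computational sample sizes (Corollary 9). For sparse indices, the assumption $\mu_j\ne0$ turns out to be necessary as well as sufficient for the gap to be absent.

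**Related Work.** Li, Tang and Zhang (2021) weakened the moment conditions of Na et al. for the first-order estimator. Yang, Balasubramanian and Liu (2017) developed second-order estimators for index models. For a bounded number of indices, the threshold is governed by the generative exponent (Damian et al., 2024, 2025; see Chen et al., 2025, for a sparse index). Powers of the link appear in the analyses of gradient methods by Lee et al. (2024) and Tsiolis et al. (2025).

The closest works concern additive models, in which $z$ is constant. Oko et al. (2024) let the number of components grow. They proved a correlational query lower bound, a general query lower bound for specially constructed links, and a nonmatching upper bound. Defilippis et al. (2026) considered even links, with $m\to\infty$ after $d\to\infty$. They showed that message passing needs order $m^pd$ observations, where $p$ is the first power of the link with a nonzero second Hermite coefficient. They also put forward the picture of unlearned directions acting as noise, which Lemma 7 below proves for model (1) and all low-degree estimators. For links that are not even, their exponent does not determine the threshold in (1), as the last row of Table 1 shows.

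We use the low-degree estimation framework of Schramm and Wein (2022); see also Sohn and Wein (2025). The closest precedent for a noiseless bound is the work of Wein (2023) on tensor decomposition. Our algorithm borrows power iteration from Montanari and Richard (2014) and Dudeja and Hsu (2018), and partial traces from Hopkins et al. (2016) and Damian et al. (2024).

**Notations.** Our $d,m$ are the $d_1,d_2$ of Na et al. The rows of $X\in\mathbb R^{n\times d}$ and $Z\in\mathbb R^{n\times m}$ are the observed covariates. We write $\mathrm{He}_k$ for the monic Hermite polynomials and $\circ$ for the entrywise product. For vectors and tensors, $\|\cdot\|$ is the Euclidean norm. The map $\mathcal T_s$ keeps the $s$ coordinates of largest magnitude. Constants $C$ may change between lines, and $d$ is sufficiently large.

## 2. Estimation via a Mixed Stein Identity

**Assumption 1.** Fix $a\in(0,1/2]$, and let $m\le d^{1/a}$.

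(a) The variables $x\sim N(0,I_d)$, $z$ and $\epsilon$ are independent, $\|\epsilon\|_{\psi_2}\le\sqrt m$, and $|f_j(u)|\le(2+|u|)^{1/a}$.

(b) The $z_j$ are i.i.d. with a known law, which may depend on $d$. They have mean zero and variance in $[1/2,1]$, and $|z_j|\le d^{-a}\sqrt m$.

(c) For each $p\ge1$ there is $c_p>0$ such that $\mathbb EP(z_1)^2\ge c_p\mathbb Ez_1^{2p}/\log d$ for every monic polynomial $P$ of degree $p$.

Condition (b) says that no single term dominates (1), and it forces $m\ge d^{2a}/2$. Gaussian $z$ is covered when $m\ge d^{3a}$. Indeed, with probability $1-d^{-\omega(1)}$, truncation at $\log d$ does not affect a sample of polynomial size. Define
$$
V_p=m^p/\mathbb Ez_1^{2p}.\qquad\text{Then}\quad m\le V_1\le2m,\quad V_{p+1}\ge d^{2a}V_p. \tag{2}
$$
For a link $f$ and integers $p,k\ge1$, put
$$
c_f(p,k)=\mathbb E[f(u)^p\,\mathrm{He}_k(u)],\qquad u\sim N(0,1).
$$

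Let $\pi_p$ be the monic orthogonal polynomial of degree $p$ for the law of $z_1$. As a polynomial in $z_j$, the power $y^p$ has leading coefficient $f_j(\langle x,\beta_j\rangle)^p$, and $\pi_p(z_j)$ is orthogonal to its lower terms. Hence
$$
\mathbb E[y^p\pi_p(z_j)\mid x]=f_j(\langle x,\beta_j\rangle)^p\;\mathbb E\pi_p(z_1)^2.
$$
Let $\mathbf H_k=(-1)^k\nabla^k\varphi/\varphi$, where $\varphi$ is the density of $x$. For a unit vector $\beta$, the order-$k$ Stein identity reads $\mathbb E[g(\langle x,\beta\rangle)\mathbf H_k(x)]=c_g(1,k)\beta^{\otimes k}$. For $1\le r\le k$ with $k-r$ even, let $H_{k,r}(x;v)\in\mathbb R^d$ be the contraction of $\mathbf H_k(x)$ with $r-1$ copies of $v$ and $(k-r)/2$ identity matrices. Combining the two identities proves the following.

**Lemma 2 (Mixed Stein identity).** Under Assumption 1,
$$
\mathbb E\left[\frac{y^p\,\pi_p(z_j)}{\mathbb E\pi_p(z_1)^2}\,H_{k,r}(x;v)\right]=c_{f_j}(p,k)\,\langle v,\beta_j\rangle^{r-1}\beta_j. \tag{3}
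$$

The estimator of Na et al. corresponds to $p=k=r=1$. Raising $p$ can lower the order $k$ that is needed, but it inflates the variance to about $V_p$.

## 3. Overview of Results

For a set $S$ of pairs of positive integers, define
$$
n_{\rm dense}(S)=\max_{d^{-1/2}\le q\le1}\ \min_{(p,k)\in S}V_p\,d\,q^{2-k},
\qquad
n_{\rm sparse}(S)=\min_{(p,k)\in S}V_p\,s^k. \tag{4}
$$
We write $n^\star(S)$ for whichever applies. The threshold for a link $f$ will be $n^\star(S(f))$, where
$$
S(f)=\{(p,k):c_f(p,k)\ne0\}.
$$
Only the finitely many coordinatewise minimal pairs matter. In (4), $q$ is the squared correlation between the current estimate and the index. An algorithm must pass every value of $q$, but it may use a different pair at each value.

For Gaussian $z$ we have $V_p\asymp m^p$. Taking logarithms and applying the minimax theorem gives
$$
n_{\rm dense}(S)\asymp\min\{m^pd^{\max(k,2)/2}:(p,k)\in\operatorname{conv}S\}.
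$$
Thus the dense threshold is read off the Newton polygon of $S(f)$, and the minimum need not occur at a lattice point.

| Link | Minimal pairs | Dense threshold | Sparse threshold |
|---|---|---|---|
| $\mathbb Ef'\neq0$ | $(1,1)$ | $md$ | $ms$ |
| $\mathrm{He}_2$ | $(1,2)$ | $md$ | $ms^2$ |
| $\mathrm{He}_3$ | $(1,3),(2,2),(3,1)$ | $md^{3/2}\wedge m^2d$ | $ms^3\wedge m^3s$ |
| $\mathrm{He}_4$ | $(1,4),(2,2)$ | $md^2\wedge m^2d$ | $ms^4\wedge m^2s^2$ |
| $\mathrm{He}_3+\mathrm{He}_4$ | $(1,3),(2,1)$ | $md^{3/2}\wedge m^{3/2}d$ | $ms^3\wedge m^2s$ |

*Table 1: Thresholds for Gaussian $z$, with $d^a\le s\le\sqrt d$ in the last column.*

Large moments of $z$ lower the threshold. Here are two examples.

* *Rare covariates.* Let $z_j$ be nonzero with probability $h/m$, where $h\ge d^{3a}$, and let its nonzero values be $N(0,m/h)$. Then $V_p\asymp mh^{p-1}$.
* *Heavy tails.* Let $z_j$ be a standardized Student variable with $\nu>2$ degrees of freedom, conditioned on $|z_j|\le T=m^{1/2-\kappa}$. Integration over $[0,1]$ and $[T/2,T]$ verifies (c). Up to a logarithm, $V_p=m^{\min\{p,\ \nu/2+\kappa(2p-\nu)\}}$. For small $\kappa$, the tail index therefore caps the power of $m$ near $\nu/2$. The upper bound then also holds for untruncated Student covariates, by discarding the vanishing fraction of observations with $\|z\|_\infty>T$.

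## 4. Dense and Sparse Index Recovery

Fix $j$ and an integer $K$. Split the sample into $\lceil\log_2d\rceil+3$ batches of equal size $N$. For $p,k\le K$, let $\hat G_{p,k,r}(v)$ be the empirical version of (3) on one batch. A *step of type $(p,k,r)$* replaces $v$ by $\hat G_{p,k,r}(v)/\|\hat G_{p,k,r}(v)\|$. Successive operations use fresh batches.

1. **Candidates.** In the dense case, the starting points are the coordinate vectors and the outputs of all steps with $r=1$. From each start, and for each type, repeat that step $\lceil\log_2d\rceil$ times and keep the endpoint. In the sparse case, keep the normalizations of all $\mathcal T_s(\hat G_{p,k,k}(v))$ with $v$ a coordinate vector.
2. **Selection.** Choose a candidate $v$ and $k\le K$ maximizing $|\langle v,\hat G_{1,k,k}(v)\rangle|$.
3. **Output.** Compute $\hat G_{1,k,k}(v)$, apply $\mathcal T_s$ in the sparse case, and normalize to obtain $\hat\beta_j$.

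For fixed $K$, this takes polynomial time. In the next statement, $s=d$ in the dense case.

**Theorem 3 (Index recovery).** Let Assumption 1 hold, and let $\beta_j$ be an $s$-sparse unit vector. Fix $c_0>0$, and suppose that
$$
S_j=\{(p,k):p,k\le K,\ |c_{f_j}(p,k)|\ge c_0\}
$$
contains a pair with $p=1$. There is $C$, depending only on $a,K,c_0$ and the $c_p$, such that if $n\ge n^\star(S_j)\log^Cd$, then with probability at least $1-d^{-10}/m$,
$$
\min_\pm\|\hat\beta_j\pm\beta_j\|^2\le\frac{ms\log^Cd}{n}.
$$

Above the threshold, every link is therefore estimated at the rate that the first-order estimator achieves when $\mu_j\ne0$, up to logarithms. The proof rests on one concentration bound.

**Lemma 4.** For every $A>0$ there is $C$ with the following property, where $\Lambda=\log^Cd$. If $N\ge V_p$ and $v,w$ are fixed unit vectors, then with probability at least $1-d^{-A}$,
$$
\langle w,\hat G_{p,k,r}(v)-\mathbb E\hat G_{p,k,r}(v)\rangle^2\le\Lambda V_p\,d^{(k-r)/2}/N.
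$$

## 5. A Matching Lower Bound

Let all links equal a fixed function $f$ that is not almost everywhere constant. Draw the indices independently from one of two priors.

* *Dense prior:* $\beta_j\sim N(0,I_d/d)$.
* *Sparse prior:* $\beta_j$ is uniform among vectors with $s$ nonzero entries, each equal to $\pm s^{-1/2}$, where $d^a\le s\le\sqrt d$.

An estimator has *degree at most $D$* if its entries are polynomials of degree at most $D$ in $y_1,\dots,y_n$, with coefficients that are arbitrary measurable functions of $(X,Z)$.

**Theorem 5 (Low-degree lower bound).** Let Assumption 1(a) and (b) hold; the case $\epsilon=0$ is allowed. For every $\delta>0$ there are $c,C>0$ such that, if $n\le d^{-\delta}n^\star(S(f))$, every estimator $G$ of degree at most $d^c$ satisfies
$$
\mathbb E\|G-\beta_j^{\otimes L}\|^2\ge1-Cd^{-c},\qquad L=1,2.
$$

Such estimators do asymptotically no better than the zero estimator. The case $L=2$ shows that the failure is not caused by the sign ambiguity.

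Theorems 3 and 5 apply to the same problems. Under the dense prior, the normalized index has link $f(\|\beta_j\|\,\cdot)$. With high probability all the norms tend to one. By continuity, $S_j$ then contains the minimal pairs of $S(f)$, for suitable $K$ and $c_0$.

We now state the two lemmas behind Theorem 5. We may assume $\delta\le a$. Put
$$
D=\lfloor d^c\rfloor,\qquad\eta=d^{-\delta/2},\qquad\tau=D^5.
$$
In this section and its proofs, $A\lesssim B$ means $A\le D^CB$ with $C=C(f,a)$. We choose $c$ last, so that $D^C\eta^{1/2}\le1$ for each of the finitely many constants $C$ that occur.

Divide the responses by $\sqrt m$, and let $\zeta_j$ be column $j$ of $Z/\sqrt m$. The response vector becomes
$$
Y=\sum_j\zeta_j\circ f(X\beta_j)+\text{noise}.
$$
We write $\mathbb E_\beta$ for expectation over the indices, with the covariates and noise held fixed.

Let $\mathcal H$ be the algebra of formal power series $F=\sum_\alpha F_\alpha\theta^\alpha$ in $\theta_1,\dots,\theta_n$, with terms of degree above $D$ discarded. Give it the Hilbert norm
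$$
\|F\|^2=\sum_\alpha\tau^{|\alpha|}\|F_\alpha\|^2.
$$
Let $P_i$ project onto the monomials containing $\theta_i$, and put $(U_\sigma F)(\theta)=F(\sigma\circ\theta)$. The *symbol* of a function $\psi(\beta)$ is
$$
\mathcal L_\psi(\theta)=\frac{\mathbb E_\beta[\psi(\beta)e^{\langle\theta,f(X\beta)\rangle}]}{\mathbb E_\beta[e^{\langle\theta,f(X\beta)\rangle}]}.
$$
For every polynomial $g$ of degree at most $D$,
$$
\mathbb E_{\beta_j}[\psi(\beta_j)g(Y)]=\mathbb E_{\beta_j}[(U_{\zeta_j}\mathcal L_\psi)(\partial)g(Y)]. \tag{5}
$$
To see this, write $Y=Y'+\zeta_j\circ f(X\beta_j)$ and use Taylor's formula $h(Y'+v)=e^{\langle v,\partial\rangle}h(Y')$ on both sides. Identity (5) is a version of the cumulant form of Stein's identity (Barbour, 1986).

The first lemma constructs functions $\xi_i$ whose symbols are close to $\theta_i$. By (5), they act as approximate score functions for the responses.

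**Lemma 6 (Approximate scores).** There is a nondecreasing function $\chi:[0,d^{-a}]\to[0,\eta]$ with $n\,\mathbb E\chi(|z_1|/\sqrt m)\le\eta$ for which the following holds with probability $1-O(1/D)$ over $X$.

There are functions $\xi_1,\dots,\xi_n$ of $\beta$, with mean zero and variance at most $D$, such that
$$
\mathcal L_{\xi_i}=\theta_i+\Delta_i+O_i,\qquad P_i\Delta_i=\Delta_i,\qquad P_iO_i=0.
$$
Let $O:\mathbb R^n\to\mathcal H$ have columns $O_i$. For any $\sigma\in[0,d^{-a}]^n$, put $\Sigma=\operatorname{diag}(\sigma)$, $\chi_i=\chi(\sigma_i)$, $\bar\chi=\sum_i\chi_i$ and $\Psi=(\eta+\bar\chi)e^{C\bar\chi}$. Then

(i) $\|U_\sigma\Delta_i\|^2\lesssim\sigma_i^2\Psi$ for all $i$;

(ii) $\|P_{i'}U_\sigma O_i\|^2\lesssim\chi_{i'}e^{C\bar\chi}$ for all $i,i'$;

(iii) $\|U_\sigma O\Sigma\|_{\rm op}^2+\|\Sigma\operatorname{Cov}(\xi)\Sigma\|_{\rm op}+\|U_\sigma\mathcal L_{\beta^{\otimes L}}\|^2\lesssim\Psi$ for $L=1,2$.

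Summing these scores over many components gives the central inequality.

**Lemma 7 (The components act as noise).** With probability $1-O(1/D)$ over $(X,Z)$, for every value of the noise and every polynomial $g$ of degree at most $D$,
$$
\|\mathbb E_\beta\nabla^tg(Y)\|^2\le4\tau^t\,\mathbb E_\beta g(Y)^2,\qquad0\le t\le D.
$$

This is the inequality that independent Gaussian noise of variance $m/D^4$ in the original responses would supply. Its proof does not compare the model with a null distribution.

## 6. The Computational Gap

We first record the statistical benchmark, again with $s=d$ in the dense case.

**Proposition 8.** With unrestricted running time, the conclusion of Theorem 3 is attainable once $n\ge ms\log^Cd$. Conversely, under either prior with $\epsilon\sim N(0,1)$, every unit-vector estimator satisfies
$$
\mathbb E\langle\hat\beta_j,\beta_j\rangle^2\le\frac Cs+\frac{Cn\log d}{ms}.
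$$

**Corollary 9.** Consider the models of Section 5 under Assumption 1. Suppose $c_f(1,1)\ne0$ in the sparse case, or $(c_f(1,1),c_f(1,2))\ne(0,0)$ in the dense case. Then $ms\log^Cd$ observations suffice for consistent estimation in polynomial time. For every other link, estimators of degree at most $d^c$ fail whenever $n\le ms\,d^{a/2}$, for some $c>0$.

## 7. Conclusion

Formula (4) gives the sample exponent for efficient estimation of many indices. It shows that the failure of first- and second-order Stein estimators reflects a barrier shared by all low-degree estimators, although higher powers of the response can reduce its size.

Theorem 5 is unconditional for its class of estimators. Like other low-degree bounds, it is evidence for hardness against all polynomial-time algorithms, and not a proof of it. Lattice methods can beat such bounds on exactly noiseless data (Zadik et al., 2022), so that interpretation should be made with some noise present.

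We have not treated non-Gaussian $x$, dependent coordinates of $z$, or a low-rank index matrix. For finitely supported $z$, which violates (c), we have proved only the lower bound. For untruncated Student $z$, we have proved only the upper bound.

## Appendix A. Proofs of Lemmas

### A.1 Proof of Lemma 4

Put $t=\lceil A\log d\rceil$ and $\varrho=m^{p/2}\pi_p(z_j)/\mathbb E\pi_p(z_1)^2$. A summand of $\langle w,\hat G\rangle$ is
$$
W=\varrho\,(y/\sqrt m)^p\,\langle w,H_{k,r}(x;v)\rangle.
$$
By (c), $\mathbb E\varrho^2\le CV_p\log d$. The roots of $\pi_p$ lie in $[-\sqrt m,\sqrt m]$, so also $|\varrho|\le CV_p\log d$.

Conditionally on $z_j$, the $L^{2pt}$ norm of $y/\sqrt m$ is at most $\log^Cd$. This follows from Bernstein's inequality given $x$, because $\max_l|f_l(\langle x,\beta_l\rangle)|$ obeys such a bound. The polynomial $\langle w,H_{k,r}\rangle$ has second moment at most $k!\,d^{(k-r)/2}$. By Gaussian hypercontractivity, its $L^{2t}$ norm is at most $d^{(k-r)/4}\log^Cd$. Therefore
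$$
\|W\|_{L^b}\le V_p^{1-1/b}d^{(k-r)/4}\log^Cd,\qquad b\in\{2,t\}.
$$
Rosenthal's inequality bounds the $L^t$ norm of the centered sum by $Ct\max_{b\in\{2,t\}}N^{1/b}\|W\|_{L^b}$. Since $N\ge V_p$, we have $N^{1/b}V_p^{1-1/b}\le\sqrt{NV_p}$. Markov's inequality finishes the proof. ∎

### A.2 Proof of Lemma 6: common setup

Define
$$
k_p=\min\{k:(p',k)\in S(f)\text{ for some }p'\le p\},\qquad\ell=k_1.
$$
The sequence $k_p$ is nonincreasing and eventually constant. Also $n\le V_1d^\ell\le d^C$.

For the dense prior, put $\gamma=D^2/\sqrt d$ and $q=\max(\gamma,q_*)$, where $q_*$ attains the maximum in (4). Then $q_*\le q\le D^2q_*$. For the sparse prior, put $\gamma=q=D^8/s$. In both cases $\gamma\le\eta$ and $\gamma\le q\le1$.

Let $\bar\tau=\tau D^{C_1}$, where $C_1=C_1(f,a)$ is large enough to absorb the coefficient bounds below, and set
$$
\chi(t)=(\gamma/q)^2\sum_{p=1}^D(\bar\tau t^2)^pq^{k_p}.
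$$
On $[0,d^{-a}]$ we have $\chi(t)\le2\bar\tau t^2\le\eta$.

By (4) and the monotonicity of $V_p$, we have $(\gamma/q)^2q^{k_p}/V_p\lesssim1/n^\star$ for all $p$. By (2), the terms of $\mathbb E\chi(|z_1|/\sqrt m)$ decrease geometrically once $k_p$ is constant. Hence $n\mathbb E\chi\lesssim n/n^\star\le\eta^2$, and so $n\mathbb E\chi\le\eta$. The term $p=1$ gives
$$
\gamma^2q^{\ell-2}\|\sigma\|^2\le\bar\chi. \tag{6}
$$

A monomial contains at most $D$ variables. By Cauchy–Schwarz, if each $F_{\mathbf i}$, $\mathbf i\in[n]^r$, is divisible by every variable listed in $\mathbf i$, then
$$
\Big\|\sum_{\mathbf i}F_{\mathbf i}\Big\|^2\le D^r\sum_{\mathbf i}\|F_{\mathbf i}\|^2. \tag{7}
$$

Finally, for $u\sim N(0,1)$ define the formal series
$$
b_k(t)=\mathbb E[e^{tf(u)}\mathrm{He}_k(u)]\big/\mathbb Ee^{tf(u)}.
$$
Here $b_0=1$. For $k\ge1$, the series $b_k$ has no constant term, and its coefficient of $t^p$ vanishes if $k<k_p$.

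### A.3 Proof of Lemma 6: dense prior

Given $X$, the vector $u=X\beta$ is Gaussian with covariance $\Gamma=XX^\top/d$. Standard Gaussian bounds and a union bound show that, with probability $1-O(1/D)$,
$$
\max_{i,i'}|\Gamma_{ii'}-\mathbf 1_{i=i'}|\le\frac\gamma{4D},
\qquad
\Big\|\sum_{i\in I}X_iX_i^\top\Big\|_{\rm op}\le C(d+|I|\log d)\quad\text{for all }I\subset[n].
$$
Integrating the second bound over the level sets of a nonnegative vector $w$ gives
$$
d^{-1}\|\operatorname{diag}(w)^{1/2}X\|_{\rm op}^2\le C(\|w\|_\infty+\gamma^2\|w\|_1). \tag{8}
$$

**Step 1: coefficients.** Let $M(\theta,\mu)=\mathbb E_\beta e^{\langle\theta,f(u+\mu)\rangle}$. For a tuple $\mathbf i=(i_1,\dots,i_r)$ with $1\le r\le\max(\ell,2)$, define
$$
Q_{\mathbf i}=\partial_{\mu_{i_1}}\cdots\partial_{\mu_{i_r}}M(\theta,0)\big/M(\theta,0).
$$
Each coefficient involves at most $D$ coordinates of $u$. These have a nondegenerate Gaussian density, so the derivatives exist.

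Let $l_i$ be the multiplicity of $i$ in $\mathbf i$, and let $I_0=\{i:l_i>0\}$. Fix $\alpha$ with support $I$. The coefficient $(Q_{\mathbf i})_\alpha$ vanishes unless $I_0\subset I$. In that case we claim
$$
|(Q_{\mathbf i})_\alpha|\le D^{C|\alpha|}\gamma^{N_0},
\qquad
N_0=\max\Big\{|I\setminus I_0|,\ \tfrac12\sum_{i\in I}(k_{\alpha_i}-l_i)_+\Big\}. \tag{9}
$$

Write the covariance of $u_I$ as $\mathrm{Id}+J$, and regard the coefficient as a function of $J$. Allow complex symmetric $J$ with entries of modulus at most $1/(4D)$, and complex $\mu_i$ of modulus at most one. The Gaussian density of any $b\le D$ coordinates extends holomorphically to this set, with modulus at most $C^be^{-\|u\|^2/4}$. By the growth of $f$ and Cauchy's estimate, the coefficient of $\theta^{\alpha'}$ in $M$, or in the required derivative of $M$, is at most $D^{C|\alpha'|}$.

Expanding $1/M$ writes $(Q_{\mathbf i})_\alpha$ as a sum over ordered decompositions of $\alpha$ into nonzero parts. There are at most $|\alpha|^{|\alpha|}$ of these. Thus $(Q_{\mathbf i})_\alpha$ is holomorphic in $J$ and bounded by $D^{C|\alpha|}$ on this polydisc.

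Identify each monomial in $J$ with a multigraph on $I$, allowing loops. A graph with a nonzero Taylor coefficient has two properties.

* *Every component meets $I_0$.* Otherwise, set to zero the entries of $J$ between an offending component and its complement. This does not change the Taylor coefficient. But $M$ now factorizes, and $Q_{\mathbf i}$ does not depend on that component's variables $\theta_i$, a contradiction.
* *Every $i\in I$ has $\deg(i)+l_i\ge k_{\alpha_i}$.* By the heat equation, differentiation in $J_{ii'}$ is a constant multiple of $\partial_{\mu_i}\partial_{\mu_{i'}}$. At $J=0$ and $\mu=0$, we have $\partial_\mu^\kappa M/M=\prod_ib_{\kappa_i}(\theta_i)$. The Taylor coefficient of $Q_{\mathbf i}$ is therefore a combination of products of series $b_k(\theta_i)$, whose subscripts at $i$ sum to $\deg(i)+l_i$. To produce $\theta_i^{\alpha_i}$, one factor must contribute $\theta_i^p$ with $1\le p\le\alpha_i$. Its subscript is at least $k_p\ge k_{\alpha_i}$.

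Every such graph has at least $N_0$ edges. For the actual $J$, apply the Schwarz lemma to $t\mapsto(Q_{\mathbf i})_\alpha(tJ)$ on $|t|\le1/\gamma$. This proves (9).

**Step 2: norms.** Write $\gamma^{2N_0}=q^{2N_0}(\gamma/q)^{2N_0}$. Use the second lower bound on $N_0$ for the first factor, and the first lower bound for the second. Summing over $\alpha$ gives
$$
\|U_\sigma Q_{\mathbf i}\|^2\le\prod_{i\in I_0}\omega_{l_i}(\sigma_i)\prod_{i\notin I_0}(1+\chi_i),
\qquad
\omega_l(t)=\sum_{p=1}^D(\bar\tau t^2)^pq^{(k_p-l)_+}. \tag{10}
$$
Applying $P_{i'}$ with $i'\notin I_0$ replaces the factor $1+\chi_{i'}$ by $\chi_{i'}$. Moreover,
$$
\omega_l(t)\le2\bar\tau t^2,\qquad\gamma^{2l}\omega_l(t)\le q^l(\gamma/q)^{2l-2}\chi(t). \tag{11}
$$
Consequently, summing over tuples of length $r$ with exactly $h$ distinct entries,
$$
\gamma^{2r}\sum_{\mathbf i}\|U_\sigma Q_{\mathbf i}\|^2\le Cq^r(\gamma/q)^{2(r-h)}\bar\chi^he^{\bar\chi}. \tag{12}
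$$

**Step 3: the scores.** Put $\xi_i=\Gamma_{ii}^{\ell/2}\mathrm{He}_\ell(u_i/\sqrt{\Gamma_{ii}})/c_f(1,\ell)$. This has mean zero and bounded variance. Differentiate
$$
\mathbb E_\beta[e^{tu_i-t^2\Gamma_{ii}/2}F(u)]=\mathbb E_\beta F(u+t\Gamma_{i\cdot})
$$
$\ell$ times at $t=0$ to obtain
$$
\mathcal L_{\xi_i}=c_f(1,\ell)^{-1}\sum_{\mathbf i\in[n]^\ell}\Gamma_{ii_1}\cdots\Gamma_{ii_\ell}\,Q_{\mathbf i}.
$$
Let $O_i'$ be the contribution of tuples that avoid $i$. Set $O_i=(1-P_i)O_i'$ and $\Delta_i=\mathcal L_{\xi_i}-\theta_i-O_i$. Property (ii) follows from (7), (10) and (11).

For (i), consider first the tuple $(i,\dots,i)$. Its coefficient of $\theta_i$ is a smooth function of $\Gamma_{ii}$ that equals one at $\Gamma_{ii}=1$, so it is $1+O(\gamma)$. After applying $U_\sigma$, its higher pure powers have squared norm $\lesssim\sigma_i^4$, and its remaining monomials have squared norm $\lesssim\sigma_i^2\bar\chi e^{\bar\chi}$. By (7), (10) and (11), the tuples containing both $i$ and another entry contribute $\lesssim\sigma_i^2\bar\chi e^{C\bar\chi}$. The same bound holds for $P_iO_i'$, since $\chi_i\lesssim\sigma_i^2$. This proves (i).

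**Step 4: property (iii).** By (7) and the bound on $P_iO'_i$, we may replace $O$ by $O'$. By (12) and (6), tuples with a repeated entry contribute to $U_\sigma O'\Sigma$ a squared Frobenius norm
$$
\lesssim\|\sigma\|^2q^{\ell-2}\gamma^2e^{C\bar\chi}\le\Psi.
$$
For tuples with distinct entries, let $\tilde\Gamma$ be $\Gamma$ with its diagonal removed. Put $w_i=\omega_1(\sigma_i)$ and $B=\tilde\Gamma\operatorname{diag}(w)\tilde\Gamma$. By (7) and (10), the squared norm of the image of $v\in\mathbb R^n$ is
$$
\lesssim e^{\bar\chi}\sum_{\mathbf i\in[n]^\ell}\Big(\sum_iv_i\sigma_i\prod_{r}\tilde\Gamma_{ii_r}\Big)^2\prod_rw_{i_r}
=e^{\bar\chi}\,v^\top\Sigma B^{\circ\ell}\Sigma v.
$$
By (11), $\|w\|_\infty\le1$ and $B_{ii}\le\gamma^2\|w\|_1\le q\bar\chi$. Schur's inequality states that $\|A\circ A'\|_{\rm op}\le\|A\|_{\rm op}\max_iA'_{ii}$ for positive semidefinite matrices. Together with (8), it gives
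$$
\|\Sigma B^{\circ\ell}\Sigma\|_{\rm op}\le\|\Sigma B\Sigma\|_{\rm op}(q\bar\chi)^{\ell-1}\le C(1+\bar\chi)(\eta+\gamma^2\|\sigma\|^2)(q\bar\chi)^{\ell-1}.
$$
By (6), this contribution is also $\lesssim\Psi$.

Next, $\operatorname{Cov}(\xi)$ is a constant multiple of $\Gamma^{\circ\ell}$. We have
$$
\|\Sigma\Gamma^{\circ\ell}\Sigma\|_{\rm op}\le C(\eta+\gamma^{\max(\ell,2)}\|\sigma\|^2)\le C(\eta+\bar\chi),
$$
by the entrywise bound on $\Gamma$ if $\ell\ge2$, and by (8) if $\ell=1$.

Finally, Gaussian integration by parts gives
$$
\mathcal L_\beta=\frac1d\sum_iX_iQ_{(i)},\qquad\mathcal L_{\beta^{\otimes2}}=\frac{I_d}d+\frac1{d^2}\sum_{i,i'}X_i\otimes X_{i'}\,Q_{(i,i')}.
$$
Since $\|X_i\|/d\le\gamma$, the last part of (iii) follows from (7) and (12). ∎

### A.4 Proof of Lemma 6: sparse prior

Define functions $A_p,B_p$ by the formal identities
$$
e(t,u):=\frac{e^{tf(u)}}{\mathbb Ee^{tf(N(0,1))}}=1+\sum_{p\ge1}t^pA_p(u),
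$$
$$
(\mathrm{He}_\ell(u)-b_\ell(t))\,e(t,u)=\mathrm{He}_\ell(u)+\sum_{p\ge1}t^pB_p(u).
$$
Let $\mathcal G$ consist of $\mathrm{He}_\ell$ and the functions $A_p,B_p$ with $p\le D$. Assign them the ranks $k(\mathrm{He}_\ell)=\ell$, $k(A_p)=k_p$ and $k(B_p)=1$. Each function is orthogonal to all Hermite polynomials of degree below its rank. With $r=2D^2$, the Gaussian $L^r$ norms of $A_p$ and $B_p$ are at most $D^{Cp}$. The same bound holds for the coefficient of $t^p$ in $b_\ell$.

**Step 1: moments.** Put $u=X\beta$. We claim that, with probability $1-O(1/D)$, simultaneously for all $L\le2$, $|I|\le D+1$ and $g_i\in\mathcal G$,
$$
\Big\|\mathbb E_\beta\Big[\beta^{\otimes L}\prod_{i\in I}g_i(u_i)\Big]\Big\|\le\gamma^{L/2}\prod_{i\in I}\gamma^{k(g_i)/2}\|g_i\|_{L^r}. \tag{13}
$$

We use the following inequality, of the type proved by Arcones (1994). If $v_1,\dots,v_r$ are jointly Gaussian and standard, with pairwise correlations at most $\rho$ in modulus, then for $g\in\mathcal G$,
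$$
\Big|\mathbb E\prod_tg(v_t)\Big|\le(r^2\rho)^{rk(g)/2}\|g\|_{L^r}^r. \tag{14}
$$
For $r^2\rho\ge1$ this is Hölder's inequality, and for $\rho=0$ it is trivial. Otherwise put $\lambda=r\rho$. The correlation matrix dominates $(1-\lambda)\mathrm{Id}$, so we can integrate out an independent $N(0,(1-\lambda)\mathrm{Id})$ summand. Let $\mathcal U_t$ multiply $\mathrm{He}_k$ by $t^k$. Hölder's inequality and hypercontractivity bound the left side by $\|\mathcal U_{\sqrt\lambda}g\|_{L^r}^r\le\|\mathcal U_{\sqrt{r\lambda}}g\|_{L^2}^r$. This proves (14).

Now take $r$ independent copies of $\beta$, and let $\rho$ be their largest pairwise inner product in modulus. Put $h=(r/2)(L+\sum_ik(g_i))$. The case $h=0$ is trivial; otherwise $D^2\le h\le CD^3$. By (14) and independence of the rows of $X$, the $r$-th moment of the left side of (13) is at most
$$
\mathbb E(r^2\rho)^h\prod_i\|g_i\|_{L^r}^r.
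$$
The size $H$ of the intersection of two supports is hypergeometric. Hoeffding's comparison with sampling with replacement gives $\mathbb Ee^H\le(1+(e-1)s/d)^s\le e^2$. Hence $\mathbb E(s\rho)^h\le e^2r^2h^h$.

By Markov's inequality, (13) fails for a given choice with probability at most $e^2r^2(C/D)^h\le e^{-D^2}$. There are $e^{O(D\log d)}$ choices, so the claim follows.

**Step 2: division.** Call a series $F$ *dominated* if
$$
\|F_\alpha\|\le D^{C(|\alpha|+1)}\prod_{i:\alpha_i>0}\gamma^{k_{\alpha_i}/2}.
$$
Call it *dominated away from $i$* if this holds with the factor for $i$ omitted. Because $k_p$ is nonincreasing, both properties are preserved under multiplication of two series, with a larger $C$. The inverse of a dominated series with constant term one is also dominated, since $\alpha$ has at most $|\alpha|^{|\alpha|}$ ordered decompositions. Every dominated series satisfies
$$
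\|U_\sigma F\|^2\lesssim e^{\bar\chi},\qquad\|P_{i'}U_\sigma F\|^2\lesssim\chi_{i'}e^{\bar\chi}. \tag{15}
$$
Put $N_\psi=\mathbb E_\beta[\psi\prod_ie(\theta_i,u_i)]$, so that $\mathcal L_\psi=N_\psi/N_1$. By (13), the series $N_1$, $1/N_1$ and $\gamma^{-L/2}\mathcal L_{\beta^{\otimes L}}$ are dominated. This proves the last part of (iii).

**Step 3: the scores.** Put $\xi_i=(\mathrm{He}_\ell(u_i)-\mathbb E_\beta\mathrm{He}_\ell(u_i))/c_f(1,\ell)$. Insert the definition of $B_p$ into $N_{\mathrm{He}_\ell(u_i)}$, use (13), and divide by $N_1$. This gives
$$
c_f(1,\ell)\mathcal L_{\xi_i}=b_\ell(\theta_i)+\gamma^{1/2}F_i'+\gamma^{\ell/2}(F_i-F_i(0)).
$$
Here $F_i$ is dominated, while $F_i'$ is divisible by $\theta_i$ and dominated away from $i$. In particular, $\|U_\sigma F_i'\|^2\lesssim\sigma_i^2e^{\bar\chi}$. Set
$$
O_i=c_f(1,\ell)^{-1}\gamma^{\ell/2}(1-P_i)(F_i-F_i(0)).
$$
The linear term of $b_\ell(t)$ is $c_f(1,\ell)t$, so (15) gives (i) and (ii). By (6), the squared Frobenius norm of $U_\sigma O\Sigma$ is $\lesssim\gamma^\ell\|\sigma\|^2e^{\bar\chi}\le\Psi$.

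We may also assume that all entries of $X$ are at most $\log d$ in modulus. Khintchine's inequality then gives $\operatorname{Var}\xi_i\le\log^Cd\le D$. By (13), the off-diagonal covariances are $\lesssim\gamma^\ell$. Together with (6), this gives the remaining part of (iii). ∎

### A.5 Proof of Lemma 7

We use two inequalities from Tropp (2016). Let $A_1,A_2,\dots$ be independent random matrices whose two dimensions sum to at most $N'$. If they are centered, then
$$
\mathbb E\Big\|\sum_bA_b\Big\|_{\rm op}^2\le C\log^2N'\,\Big(\Big\|\sum_b\mathbb EA_bA_b^\top\Big\|_{\rm op}+\Big\|\sum_b\mathbb EA_b^\top A_b\Big\|_{\rm op}+\mathbb E\max_b\|A_b\|_{\rm op}^2\Big). \tag{16}
$$
If they are positive semidefinite, then
$$
\mathbb E\Big\|\sum_bA_b\Big\|_{\rm op}\le2\Big\|\sum_b\mathbb EA_b\Big\|_{\rm op}+C\log N'\ \mathbb E\max_b\|A_b\|_{\rm op}. \tag{17}
$$
In our applications $\log N'\le CD\log d\lesssim1$. Fix $X$ as in Lemma 6. In Steps 1–3, $\mathbb E$ is expectation over $Z$.

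**Step 1: grouping.** Form $D$ disjoint groups of components, each consisting of $m_0=\lfloor m/(2D)\rfloor$ disjoint pairs. For a pair $(j,j')$, write $\zeta,\zeta'$ for its columns, and put
$$
\sigma_i=\max(|\zeta_i|,|\zeta_i'|),\qquad w_i=\frac{\zeta_i-\zeta_i'}{2m_0\operatorname{Var}\zeta_i},\qquad W=\operatorname{diag}(w).
$$
Then $|w_i|\le8D\sigma_i$, $\mathbb Ew_i=0$ and $m_0\mathbb Ew_i^2\le4D$.

For each pair, $\chi_i\le\eta$ and $\mathbb E\bar\chi\le2\eta$, so $\mathbb Ee^{\bar\chi/\eta}\le e^4$. It follows that $\|\Psi\|_{L^D}\le CD\eta$. By exchangeability of the observations and Lemma 6(ii),
$$
\mathbb E\max_{\rm pairs}\Psi\lesssim\eta,\qquad\mathbb E\|P_{i'}U_\sigma O_i\|^2\lesssim\eta/n. \tag{18}
$$

To a group, associate the vector
$$
\Xi=\sum_{\rm pairs}W\,(\xi(\beta_j)-\xi(\beta_{j'})).
$$
By (5), multiplication by $\Xi_i$ acts under $\mathbb E_\beta$ as the differential operator with symbol
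$$
\sum_{\rm pairs}w_i(U_\zeta-U_{\zeta'})\mathcal L_{\xi_i}=:\theta_i+R_i.
$$
The $R_i$ have no constant term. Let $R:\mathbb R^n\to\mathcal H$ have columns $R_i$.

**Step 2: covariance.** The covariance of $\Xi$ given $Z$ is $2\sum_{\rm pairs}W\operatorname{Cov}(\xi)W$. Its expectation is diagonal, with entries at most $8D^2$. Each summand has norm $\lesssim\Psi$. By (17) and (18), its expected norm is at most $17D^2$. Hence $\operatorname{Cov}(\Xi)\preceq\tau I_n$ with probability $1-O(D^{-2})$.

**Step 3: remainder.** We show that $\|R\|_{\rm op}^2\lesssim\eta$ with probability $1-O(D^{-2})$, by treating the three parts of $\mathcal L_{\xi_i}$ in turn.

The part $\theta_i$ receives the coefficient $\sum_{\rm pairs}w_i(\zeta_i-\zeta_i')$. This sum has mean one, and its terms are independent and lie in $[0,16Dd^{-2a}]$. By Bernstein's inequality, with the required probability its squared deviation is at most $\eta$ for all $i$. Similarly, $\sum_{\rm pairs}\sigma_i^2\le2$ for all $i$.

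By Lemma 6(i), (18) and Markov's inequality, the part $\Delta_i$ gives a column of norm $\lesssim\sqrt\eta\sum_{\rm pairs}\sigma_i^2\lesssim\sqrt\eta$. This column is divisible by $\theta_i$, so (7) gives the operator bound.

The last part is $\sum_{\rm pairs}A$, where $A=(U_\zeta-U_{\zeta'})OW$. Lemma 6(iii) gives $\|A\|_{\rm op}^2\lesssim\Psi$. Because $O_i$ does not involve $\theta_i$, the vector $(U_\zeta-U_{\zeta'})O_i$ is independent of $w_i$. Thus $A$ is centered.

For $i\ne i'$, the entry $(A^\top A)_{ii'}$ is $w_iw_{i'}$ times a sum over monomials that avoid both $\theta_i$ and $\theta_{i'}$. It therefore has mean zero. The diagonal entries have mean $\lesssim\eta/m$, by summing (18) over $i'$.

For a unit vector $F\in\mathcal H$, the Efron–Stein inequality and (18) give
$$
\mathbb E\langle F,(U_\zeta-U_{\zeta'})O_i\rangle^2
=2\operatorname{Var}\langle F,U_\zeta O_i\rangle
\le2\sum_{i'}\|P_{i'}F\|^2\,\mathbb E\|P_{i'}U_\sigma O_i\|^2\lesssim\eta/n,
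$$
where we used $\sum_{i'}\|P_{i'}F\|^2\le D$. Multiplying by $\mathbb Ew_i^2$ and summing over $i$ yields $\|\mathbb EAA^\top\|_{\rm op}\lesssim\eta/m$. Now (16) and Markov's inequality complete Step 3.

A union bound shows that, with probability $1-O(1/D)$, all $D$ groups satisfy
$$
\operatorname{Cov}(\Xi)\preceq\tau I_n,\qquad\|R\|_{\rm op}\le1/(3D^2).
$$

**Step 4: derivatives of all orders.** Put $T_t=\mathbb E_\beta\nabla^tg(Y)$, which vanishes for $t>D$. Let
$$
\mathcal N=\max_{0\le t\le D}\tau^{-t/2}\|T_t\|<\infty.
$$
The vectors $\Xi^{(1)},\dots,\Xi^{(t)}$ of different groups are independent and centered under $\mathbb E_\beta$. By Cauchy–Schwarz,
$$
\big\|\mathbb E_\beta[g(Y)\,\Xi^{(1)}\otimes\cdots\otimes\Xi^{(t)}]\big\|\le\tau^{t/2}(\mathbb E_\beta g^2)^{1/2}.
$$
Applying (5) to one group at a time shows that the $(i_1,\dots,i_t)$ entry of this tensor is
$$
\mathbb E_\beta\Big[\prod_{r=1}^t\big(\partial_{i_r}+R^{(r)}_{i_r}(\partial)\big)g(Y)\Big].
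$$
A homogeneous polynomial is represented by a symmetric tensor whose norm is at most that of its coefficient vector. The degree-$b$ part of $R^{(r)}$ therefore defines a map $\mathbb R^n\to(\mathbb R^n)^{\otimes b}$ of norm at most $\tau^{(1-b)/2}/(3D^2)$.

Expand the product. The leading term is $T_t$. Every other term is the adjoint of a tensor product of such maps and identities, applied to some $T_{t'}$. Their norms sum to at most
$$
\tau^{t/2}\big[(1+1/(3D))^t-1\big]\mathcal N\le\tau^{t/2}\mathcal N/2.
$$
Thus $\mathcal N\le(\mathbb E_\beta g^2)^{1/2}+\mathcal N/2$, which proves the lemma. ∎

## Appendix B. Proofs of Theorems and Corollaries

### B.1 Proof of Theorem 3

Write $\beta=\beta_j$. We apply Lemma 4 conditionally on earlier batches, with $w$ equal to $\beta$, the current $v$, or a coordinate vector. There are polynomially many applications, so a union bound is valid for large $A$. Put $C_2=16/c_0^2$ and $\bar N=N/(2^KC_2\Lambda)$. We may assume $\bar N\ge n^\star(S_j)$.

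**One step.** Let $(p,k)\in S_j$ and $1/d\le q\le1$. Suppose
$$
N\ge C_2\Lambda V_p\,d^{1+(k-r)/2}q^{2-r},
$$
and that either $r=1$ or $\langle v,\beta\rangle^2\ge q$. By Lemmas 2 and 4, $\hat G=\lambda\beta+e$, where
$$
\lambda^2\ge c_0^2q^{r-1},\qquad\langle e,\beta\rangle^2\le\lambda^2/16,\qquad\|e\|^2\le\lambda^2/(16q).
$$
The new squared correlation is at least $4q/(4q+1)\ge\min(2q,1/2)$. For $r\ge2$, the sample condition remains true as $q$ increases.

Consequently, suppose that
$$
\bar N\ge V_p\,d^{1+(k-r)/2}q^{2-r}. \tag{19}
$$
If $r=1$, one step gives squared correlation at least $\min(q,1/2)$. If $r\ge2$, then $\lceil\log_2d\rceil$ steps raise it from $\min(q,1/2)$ to at least $1/2$.

**Dense candidates.** Let $\mathcal A$ be the set of $q\in[d^{-1/2},1]$ for which $V_pdq^{2-k}\le\bar N$ for some $(p,k)\in S_j$ with $k=1$. Define $\mathcal B$ in the same way with $k\ge2$. By (4), these closed sets cover the interval.

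* If $\mathcal B$ is empty, then $1\in\mathcal A$, and a step of type $(p,1,1)$ succeeds.
* If $\mathcal A$ is empty, then $\bar N\ge V_pd^{k/2}$ for some pair with $k\ge2$. For even $k$, iterate type $(p,k,2)$ from a coordinate vector with squared correlation at least $1/d$. For odd $k$, start with type $(p,k,1)$ and iterate type $(p,k,3)$. Both of these types satisfy (19) at $q=d^{-1/2}$.
* Otherwise, connectedness gives a point $q\in\mathcal A\cap\mathcal B$, with corresponding pairs $(p,1)$ and $(p',k')$. Start with type $(p,1,1)$ and iterate type $(p',k',k')$.

In every case, some candidate has squared correlation at least $1/2$.

**Sparse candidates.** We use the standard inequality $\|\mathcal T_s(\lambda\beta+e)-\lambda\beta\|^2\le8s\|e\|_\infty^2$. Take a pair with $V_ps^k\le\bar N$ and a coordinate vector with squared correlation at least $1/s$. Then $\lambda^2\ge c_0^2s^{1-k}$ and $8s\|e\|_\infty^2\le\lambda^2/2$. This candidate also has squared correlation at least $1/2$.

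**Selection and output.** The selection statistic estimates $|c_{f_j}(1,k)|\,|\langle v,\beta\rangle|^k$. For some choice of $(v,k)$, this quantity is at least $\lambda_0=c_02^{-K/2}$. Since $\bar N\ge V_1$, all estimation errors are at most $\lambda_0/4$.

The final statistic therefore equals $\lambda\beta+e$, with $|\lambda|\ge\lambda_0/2$ and $\|e\|_\infty^2\le2\Lambda m/N$. Thresholding and normalizing give the stated bound. ∎

### B.2 Proof of Theorem 5

Work on the events of Lemmas 6 and 7, and apply Lemma 6(iii) with $\sigma=|\zeta_j|$. By Markov's inequality, $\bar\chi\le D\eta$ with probability at least $1-1/D$. In that case $\|U_{\zeta_j}\mathcal L_{\beta^{\otimes L}}\|^2\lesssim\eta$.

For a scalar series $F\in\mathcal H$, Lemma 7 and Cauchy–Schwarz over the degrees give
$$
|\mathbb E_\beta F(\partial)g(Y)|\le2\sqrt{D+1}\,\|F\|\,(\mathbb E_\beta g^2)^{1/2}.
$$
Apply this and (5) to each entry of $G$, and then use Cauchy–Schwarz over the entries:
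$$
\big(\mathbb E_\beta\langle G,\beta_j^{\otimes L}\rangle\big)^2\le4(D+1)\|U_{\zeta_j}\mathcal L_{\beta^{\otimes L}}\|^2\,\mathbb E_\beta\|G\|^2\le D^{-1}\mathbb E_\beta\|G\|^2.
$$
Since $\mathbb E\|\beta_j^{\otimes L}\|^2\ge1$, the conditional risk is at least $1-1/D$. This holds on an event of probability $1-O(1/D)$, and the risk is nonnegative elsewhere. ∎

### B.3 Proof of Proposition 8

For the upper bound, take as candidates a $1/2$-net of the $s$-sparse unit vectors, of size at most $(5d)^s$. In the selection stage, replace each mean by the median of $Cs\log d$ block means. A summand has variance at most $m\log^Cd$, by Section A.1. Chebyshev's and Hoeffding's inequalities, with a union bound, make all selection errors at most $\lambda_0/4$ when $n\ge ms\log^Cd$. The output stage is unchanged.

For the converse, $\mathbb Ey^2\le1+Cm$. The Gaussian channel bound shows that the data carry at most $\frac n2\log(1+Cm)$ nats about all the indices. By independence and symmetry, the information $\mathcal I$ about one index is at most $\frac n{2m}\log(1+Cm)$.

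Under either prior, $\mathbb E\exp(s\langle v,\beta_j\rangle^2/4)\le\sqrt2$ for every fixed unit vector $v$. The Donsker–Varadhan inequality gives $\mathbb E\langle\hat\beta_j,\beta_j\rangle^2\le4(\mathcal I+1)/s$. ∎

### B.4 Proof of Corollary 9

Under the stated nonvanishing conditions, (2) and (4) give $n^\star\le2ms$, and Theorem 3 applies.

Otherwise, in the sparse case every pair has $k\ge2$ or $p\ge2$, so $n^\star\ge ms\,d^a$. In the dense case every pair has $k\ge3$ or $p\ge2$. Taking $q=d^{-a}$ in (4) and using (2) gives $n^\star\ge md^{1+a}$. Apply Theorem 5 with $\delta=a/2$. ∎
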